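# Blind Separation of Uniformly Distributed Source Signals: The Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

The smallest attainable mean squared error is determined, with its constant, for the separation of $n$ uniformly distributed sources from $T$ examples of an orthogonal mixture. Whenever $n\to\infty$ and $T/n\to\infty$, at any relative speed, it is $(1+o(1))\,3n^3/(4\kappa^2T^2)$, where $\kappa\approx0.9032$ is a Gaussian integral. The centroid of all rotations that keep the outputs inside the hypercube attains this value. One such rotation chosen at random has twice the error. The result extends to other source densities with a jump at the boundary and to weak Gaussian noise, where one formula describes the passage from the $1/T^2$ law to the $1/T$ law.

## 1 Introduction

In blind separation, independent sources are to be recovered from an unknown linear mixture (Comon, 1994). For uniform sources and orthogonal mixing, this means finding the orientation of a hypercube from random points inside it.

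Several approaches have guarantees. Moment methods work in polynomial time (Frieze, Jerrum, & Kannan, 1996; Arora, Ge, Moitra, & Sachdeva, 2012). Auddy and Yuan (2025) showed that the minimax error per source is of order $\sqrt{n/T}$ over a class of sources with nonzero kurtosis. Other methods use the boundary of the support (Vrins, Lee, & Verleysen, 2007). Among them, the algorithm of Jia, Kothari, and Vempala (2023) learns a hypercube in total variation from polynomially many corrupted examples.

The boundary makes the problem nonregular. Basak and Amari (1999) considered a hypothetical estimator that keeps all past outputs inside the hypercube, and their Theorem 1 gives it a squared error of $O(1/T^2)$ for fixed $n$. For models with jumps in fixed dimension, Bayes estimators are known to be efficient, with a limiting risk given implicitly by a Poisson process (Ibragimov & Has'minskii, 1981; Chernozhukov & Hong, 2004). Finite-sample results for polytopes, simplices, and regression with uniform noise determine rates up to constants or logarithms (Brunel, 2016; Najafi et al., 2021; Yi & Neykov, 2024). To our knowledge, no earlier work determines the optimal constant for the hypercube in high dimension.

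We prove upper and lower bounds that agree to a factor $1+o(1)$. They hold throughout the range $T\gg n$. This is the whole range in which the error per source can vanish, and it includes sample sizes far below the number $n(n-1)/2$ of parameters.

The closest earlier work on the constant concerns a different problem. The integral $\kappa$ governs the Bayes-optimal learning curve of the perceptron (Opper & Haussler, 1991), where the centroid is also the optimal choice (Watkin, 1993). Barbier, Krzakala, Macris, Miolane, and Zdeborová (2019) made that theory rigorous for one weight vector, independent inputs, and proportional sample size. Here there are $n$ weight vectors, they are tied by orthogonality, and they determine the law of the inputs.

Our proof borrows several ideas. We remove one example, as in the cavity method (Mézard, 1989), which Urbanczik (2003) applied heuristically to independent component analysis. We add weak side information to force concentration (Montanari, 2008; Barbier et al., 2019), and we combine information increments with a conditional central limit theorem (Reeves & Pfister, 2019). Finally, we bound selection bias by mutual information (Russo & Zou, 2016).

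## 2 Separation Model

The data $X=(x(1),\dots,x(T))$ are
$$x(t)=As(t),\qquad s_i(t)=\tilde s_i(t)+\lambda\zeta_i(t),\tag{2.1}$$
where $A\in O(n)$. The $\tilde s_i(t)$ have density $p_0$, the $\zeta_i(t)$ are standard normal, and all are independent. Both $p_0$ and $\lambda$ are known. The separating matrix is $W=A^\top$, with rows $w_i$.

The density $p_0$ is fixed, even, positive and Lipschitz on $[-1,1]$, and zero elsewhere. Let $\sigma^2$ be its variance and let $\beta=2p_0(1)$. The main case is the *uniform noiseless case*, in which $\sigma^2=1/3$, $\beta=1$, and $\lambda=0$. With $\phi$ and $\Phi$ the standard normal density and distribution function, put
$$\varepsilon=\frac nT,\qquad \kappa=\int_{-\infty}^{\infty}\frac{\phi(u)^2}{\Phi(u)}\,du\approx0.9032 .$$
All limits are taken along an arbitrary sequence with
$$n\to\infty,\qquad \varepsilon\to0,\qquad \lambda/\varepsilon\to\rho\in[0,\infty).\tag{2.2}$$
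Positive constants $c,C$ may depend on $p_0$ and $\rho$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

### 2.1 Error Measure

Sources are identifiable only up to order and sign. With $P$ ranging over signed permutation matrices, define
$$L(\hat W,W)=\min_P\|P\hat W-W\|_F^2,\qquad R(n,T,\lambda)=\inf_{\hat W}\sup_W E\,L(\hat W,W).\tag{2.3}$$
The infimum is over all matrix-valued estimators, possibly randomized.

Let $O$ be an independent Haar-distributed orthogonal matrix. At every $W$, the risk of $\hat W(OX)O$ equals the Haar average of the risk of $\hat W$. We therefore take $W$ to be Haar distributed from now on, so that $R$ is the Bayes risk. It is nonincreasing in $T$. It is nondecreasing in $\lambda$, because noise can be added to the data.

### 2.2 Formulation of the Estimators

A preliminary estimate serves to fix the order and signs. The next two lemmas are proved in appendix A.

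**Lemma 1.** *There is an estimator $\tilde W$ with unit rows such that, for $T\ge Cn$ and all $k\ge C$,*
$$\Pr\Big\{\min_P\max_i\|\tilde w_i-(PW)_i\|>k\varepsilon\Big\}\le Ce^{-ckn}.$$

**Lemma 2.** *From any matrices $\hat W$ and $Y$ one can form a matrix $\hat W^Y$, whose rows are within $1/5$ of those of $Y$, with the following property. If $W\in O(n)$ and every row of $Y-W$ has norm at most $1/10$, then $\|\hat W^Y-W\|_F^2\le L(\hat W,W)$.*

Let $W^\sharp=PW$ attain the minimum in Lemma 1. We consider two estimators:
$$W_r=\text{a random draw from the posterior of }W,\qquad W_c=E[W^\sharp\mid X].\tag{2.4}$$
In the uniform noiseless case, the posterior is the uniform law on
$$\{U\in O(n):\ |(Ux(t))_i|\le1\ \text{for all } i,t\}.$$
Thus $W_r$ is the hypothetical estimator of Basak and Amari, with the choice among admissible rotations made at random. The matrix $W_c$ is the centroid of those rotations after their rows have been aligned.

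## 3 Analysis of the Rate of Convergence

We pass through an aided problem, in which one also observes
$$Y=W+\gamma^{-1/2}G,\qquad \gamma=\eta n/\varepsilon^2 .\tag{3.1}$$
Here $G$ has independent standard normal entries and $\eta>0$ is fixed. The aided error is
$$M_\lambda(T,\gamma)=E\|W-E[W\mid X,Y]\|_F^2 .$$
For $\rho,\eta\ge0$, let $v(\rho,\eta)$ be the positive solution of
$$\Lambda(v):=\frac{2\beta\kappa\,v}{\sqrt{v+\rho^2}}+\frac{2\eta v}{\sigma^2}=1.\tag{3.2}$$
The function $\Lambda$ increases strictly from $0$ to $\infty$. Hence the solution is unique, continuous in $(\rho,\eta)$, and decreasing in $\eta$.

Appendix B computes the aided error, and appendix C shows that a weak aid can be dispensed with.

**Lemma 3.** *If $\rho>0$ and $\eta>0$, then $M_\lambda(T,\gamma)/(n\varepsilon^2)\to v(\rho,\eta)/\sigma^2$.*

**Lemma 4.** *If $\rho>0$, there are $O(n)$-valued estimators, based on $X$ alone, with risk at most $(v(\rho,0)/\sigma^2+o(1))\,n\varepsilon^2$.*

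**Theorem 1.** *In the uniform noiseless case, as $n\to\infty$ and $T/n\to\infty$,*
$$R(n,T,0)=(1+o(1))\,\frac{3}{4\kappa^2}\,\frac{n^3}{T^2},\qquad \frac3{4\kappa^2}\approx0.919 .\tag{3.3}$$
*The same holds if estimators are required to be orthogonal. The risk of $W_c$ is $(1+o(1))R$, and the risk of $W_r$ is $(2+o(1))R$.*

**Proof.** We keep $p_0$ general and show that $R/(n\varepsilon^2)\to v(0,0)/\sigma^2=1/(4\beta^2\kappa^2\sigma^2)$.

*Upper bound.* Add noise of amplitude $\rho\varepsilon$, apply Lemma 4, and let $\rho\downarrow0$.

*Lower bound.* The event $\|Y-W\|>1/10$ has probability $O(\varepsilon^k)$ for every $k$. Applying Lemma 2 to an arbitrary estimator therefore gives, at every noise level,
$$R(n,T,\lambda)\ge M_\lambda(T,\gamma)-o(n\varepsilon^2).\tag{3.4}$$

It remains to compare $M_0$ with $M_\lambda$ for $\lambda=\rho\varepsilon$ and $0<\rho\le1$. Let $X^0$ be the noiseless data, $X$ their noisy version, and $p$ the density of $s_i$. Given $s_i$, the density of $\tilde s_i$ relative to $N(s_i,\lambda^2)$ is $p_0(\tilde s_i)/p(s_i)$. The Gaussian reference law $N(x(t),\lambda^2I)$ does not involve $W$, so
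$$I(W;X^0\mid X,Y)\le nT\int(p_0\log p_0-p\log p)\le CnT\lambda=C\rho n^2,\tag{3.5}$$
with $C$ depending only on $p_0$. To check the second inequality, note that on $[-1,1]$ both densities are bounded below and $|p-p_0|\le C\lambda+C\Phi((|u|-1)/\lambda)$. Outside this interval, $|p\log p|\le C\Phi((1-|u|)/\lambda)^{1/2}$.

Let $Y'$ be a second observation of the form (3.1), with independent noise. The derivative of mutual information with respect to the precision of a Gaussian observation is half the minimum mean squared error (Guo, Shamai, & Verdú, 2005). With the chain rule, this gives
$$\frac\gamma2M_\lambda(T,2\gamma)\le I(W;Y'\mid X,Y)\le C\rho n^2+I(W;Y'\mid X^0,X,Y)\le C\rho n^2+\frac\gamma2M_0(T,\gamma).$$
By (3.4) and Lemma 3,
$$\liminf \frac{R(n,T,0)}{n\varepsilon^2}\ge\frac{v(\rho,2\eta)}{\sigma^2}-\frac{C\rho}{\eta}.$$
Let $\rho\downarrow0$ and then $\eta\downarrow0$.

*The two estimators.* Apply Lemma 2 with $\tilde W$ and $W^\sharp$ in place of $Y$ and $W$. By Lemma 1, its hypothesis fails with probability $O(e^{-cT})$. Since a conditional mean minimizes squared error,
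$$R\le E\,L(W_c,W)\le E\|W_c-W^\sharp\|_F^2\le R+O(ne^{-cT}).$$
Given $X$, the matrices $W_r^\sharp$ and $W^\sharp$ are independent and identically distributed. Hence $E\|W_r^\sharp-W^\sharp\|_F^2=2E\|W_c-W^\sharp\|_F^2$. Outside an event of probability $O(e^{-cT})$, all rows of both matrices are within $1/10$ of those of $\tilde W$, and then $L(W_r,W)=\|W_r^\sharp-W^\sharp\|_F^2$. Finally, $ne^{-cT}=o(n\varepsilon^2)$. ∎

Since the sequence in (2.2) is arbitrary, the relative error in (3.3) is small uniformly once $n$ and $T/n$ are large. By monotonicity in $T$, the error per source $R/n$ stays away from zero if $T=O(n)$.

The theorem also corrects the dependence on dimension in Basak and Amari (1999). For the antisymmetric error matrix $V$, their equation 3.27 gives $E(\sum_{i<j}|V_{ij}|)^2=4n(n-1)/T^2$. This would imply a risk of $O(n^2/T^2)$, which no estimator achieves. A small rotation moves out of the hypercube a volume governed by the Euclidean norms of the rows of $V$ (Jia et al., 2023, Lemma 4.5). Their sum can be much smaller than $\sum|V_{ij}|$.

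## 4 Separation in the Presence of Noise

**Theorem 2.** *For every density $p_0$ as in section 2, under (2.2),*
$$R(n,T,\lambda)=(1+o(1))\,\frac{1+\sqrt{1+16\beta^2\kappa^2\rho^2}}{8\beta^2\kappa^2\sigma^2}\;\frac{n^3}{T^2}.\tag{4.1}$$
*The statements about orthogonal estimators, $W_c$, and $W_r$ in Theorem 1 remain true.*

**Proof.** Solving (3.2) with $\eta=0$ shows that the constant in (4.1) is $v(\rho,0)/\sigma^2$. For $\rho>0$, the upper bound is Lemma 4, and the lower bound follows from (3.4) and Lemma 3 as $\eta\downarrow0$. For $\rho=0$, use the proof of Theorem 1 and monotonicity in $\lambda$. The argument for $W_c$ and $W_r$ is unchanged. ∎

Noise is thus harmless to first order exactly when $\lambda=o(n/T)$. For large $\rho$, the right side of (4.1) behaves like $n^2\lambda/(2\beta\kappa\sigma^2T)$, which is a regular $1/T$ law. The source density enters only through its variance and the height of its jump.

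## 5 Computation of the Centroid

**Theorem 3.** *In the uniform noiseless case, there are a constant $C_0$ and a randomized algorithm using $\mathrm{poly}(n,T)$ operations with the following property. If $n\to\infty$ and $T\ge n^{C_0}$, its output satisfies $L(\hat W,W_c)\,T^2/n^3\to0$ in probability.*

**Proof.** We use two known algorithms. Moment methods find all rows to accuracy $r$, with failure probability at most $1/n$, from $\mathrm{poly}(n,1/r)$ examples and operations (Frieze et al., 1996; Arora et al., 2012). A convex body with a membership test and given inner and outer balls can be sampled in polynomial time, to inverse polynomial accuracy in total variation (Dyer, Frieze, & Kannan, 1991).

The first algorithm gives accuracy $T^{-c}$ from half the data. Suppose the current accuracy is $r\ge T^{-2/5}$. Apply the correction (C.1) to every row, using $\ell=\sqrt r$ and a fresh fixed fraction of the data, and normalize. By Lemma 6 the mean squared Frobenius error is $O(n^2r^3)$. So the error is at most $n^2r^{3/2}$ with probability $1-O(n^{-2})$. After boundedly many steps, take the nearest orthogonal matrix $U_0$. For large $C_0$, with probability $1-O(1/n)$, some $P$ satisfies
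$$\|U_0-PW\|_F\le r_0:=T^{-0.59}.$$

Work in the ball $\|V\|_F\le2r_0$ of antisymmetric matrices. Let $\mathcal C$ be the set of $V$ for which $e^VU_0$ keeps all outputs in the hypercube. Define the convex sets
$$\mathcal K_a=\{V:\ \|(I+V)U_0x(t)\|_\infty\le1+a\ \text{for all }t\}.$$
For $a=2\sqrt n\,r_0^2$ we have $\mathcal K_{-a}\subset\mathcal C\subset\mathcal K_a$.

With probability at least $1-1/n$, all $|s_i(t)|\le1-b$, where $b=1/(n^2T)$. The true parameter $V_0$ then lies in $\mathcal K_{a-b}$. Shrinking $\mathcal K_a$ toward $V_0$ by the factor $1-2a/b$ maps it into $\mathcal K_{-a}$. The volumes of these sets therefore differ by a relative amount $O(n^2a/b)$, which is $O(1/n)$ for large $C_0$. Also, $\mathcal K_0$ contains a ball of radius $cb/\sqrt n$, and such a ball can be found by convex programming.

In these coordinates the Haar density is constant up to a factor $1+O(nr_0^2)$. The posterior mass outside the signed-permutation images of the ball has mean $O(1/n)$. Hence, for $V$ uniform on $\mathcal K_0$, the law of $e^VU_0$ is within mean total variation $O(1/n)$ of the posterior law of $W^\sharp$, up to one signed permutation determined by $U_0$ and $\tilde W$.

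Output the average of $\lceil\sqrt n\rceil$ such draws. With probability tending to one they can be coupled with exact posterior draws, whose average is at mean squared distance $O(\sqrt n\,\varepsilon^2)$ from $W_c$. ∎

## 6 Conclusions

The best squared error for separating uniform sources is asymptotically $3n^3/(4\kappa^2T^2)$. A random rotation that keeps the outputs in the hypercube loses a factor of two, and averaging removes this loss. Polynomial running time has been proved only for $T\ge n^{C_0}$. The exact constants for nonorthogonal mixing and for memoryless learning rules are not determined here.

## Appendix A: Preliminary Estimate and Alignment

**Proof of Lemma 1.** For a unit vector $a$, let $r(a)=\min_{i,\pm}\|a\pm e_i\|$ and $\pi(a)=\Pr\{|\langle a,s\rangle|>1\}$. We first show that
$$c\,r(a)\le\pi(a)\le C(r(a)+\lambda).\tag{A.1}$$
For uniform sources, compare Jia et al. (2023, Lemma 4.5).

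Suppose $e_1$ is nearest to $a$, so that $1-a_1=r^2/2$. Write $\langle a,s\rangle=a_1\tilde s_1+\xi$. Then $\pi\le\Pr\{|\tilde s_1|>1-|\xi|\}\le CE|\xi|$, which gives the upper bound.

For the lower bound, symmetric noise costs at most a factor of two, so take $\lambda=0$. The Paley–Zygmund inequality gives $\Pr\{\xi>c_1r\}\ge c_1$. For $r<c_1$, this event and $\tilde s_1>1-c_1r/2$ together imply $\langle a,s\rangle>1$. Thus $\pi\ge cr$.

For $r\ge c_1$, suppose that $\pi\to0$ along a sequence of vectors of any dimensions. Make their coordinates nonnegative and decreasing, and pass to a coordinatewise limit $a$. By Lindeberg's theorem, the sums converge in law to $\sum a_j\tilde s_j$ plus an independent $N(0,\sigma^2(1-\|a\|^2))$ variable. This limit is supported in $[-1,1]$. Hence $\|a\|_2=1$ and $\|a\|_1\le1$, so $a=e_1$, contradicting $r\ge c_1$. This proves (A.1).

Take a maximal $\varepsilon$-separated set on the unit sphere. For each of its points $u$, count the examples with $|\langle u,x(t)\rangle|>1$. Among $n$-tuples of points whose pairwise inner products are at most $1/2$ in modulus, let $\tilde W$ minimize the largest count.

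The points nearest to the $w_i$ form such a tuple, and their counts have means at most $Cn$. For $k\ge C$, Chernoff's bound puts all these counts below $ckn/2$, except with probability $ne^{-c'kn}$.

At most $2n(4j+1)^n$ points satisfy $j\varepsilon<r(Wu)\le2j\varepsilon$. By (A.1), each has count at most $cjn/2$ with probability at most $e^{-cjn/8}$. Sum over $j=k,2k,4k,\dots$. Except with probability $Ce^{-c''kn}$, every $\tilde w_i$ is within $k\varepsilon$ of a signed row of $W$. These rows have distinct indices if $k\varepsilon\le1/10$. The range $1/10<k\varepsilon\le2$ follows by reducing $c''$, and beyond it the probability is zero. ∎

**Proof of Lemma 2.** Let row $i$ of $\hat W^Y$ be the vector $\pm\hat w_k$ nearest to $Y_i$ if it is within $1/5$ of $Y_i$. Otherwise let it be $Y_i$. Every row of $\hat W^Y-W$ then has norm at most $0.3$. Relabel so that $P=I$ is optimal in (2.3).

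Suppose $\pm\hat w_k$ is within $1/5$ of $Y_i$, with either $i\ne k$ or the minus sign. Then $\|\hat w_k-w_k\|\ge\sqrt2-0.3>1$, and $k$ determines $i$. The loss of $\hat W$ in row $k$ therefore covers the loss of $\hat W^Y$ in both rows $k$ and $i$.

Every remaining row $i$ of $\hat W^Y$ is $\hat w_i$ or $Y_i$. In the second case, $\|\hat w_i-w_i\|>1/10\ge\|Y_i-w_i\|$. ∎

## Appendix B: Error in the Aided Problem

We prove Lemma 3. Constants here may also depend on $\eta$.

### B.1 Preliminaries

Write $Z=O_*(a)$ if $(E\|Z\|^k)^{1/k}=O(a)$ for every fixed $k$. Such bounds multiply and are preserved by conditional expectation. A linear form in $s$ is $O_*(a)$ if its coefficient vector is $O_*(a)$ and independent of $s$.

We have $Y-W=O_*(\varepsilon)$. So if $\bar W=E[W\mid\mathcal G]$, where the data $\mathcal G$ include $Y$, then
$$\bar W-W=O_*(\varepsilon),\qquad I-\bar W\bar W^\top=E[(W-\bar W)(W-\bar W)^\top\mid\mathcal G]=O_*(\varepsilon^2).\tag{B.1}$$

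Let $\phi_\lambda$ be the $N(0,\lambda^2)$ density, $p=p_0*\phi_\lambda$, and $\psi=p'/p$. As for any Gaussian convolution, $\psi'\ge-\lambda^{-2}$. Since $|p_0'|\le Cp_0$ inside $(-1,1)$, we have $|\psi-\psi_0|\le C$, where
$$\psi_0(u)p(u)=\tfrac\beta2\{\phi_\lambda(u+1)-\phi_\lambda(u-1)\}.$$
Also $p(u)\ge c\,\Phi((1-|u|)/\lambda)$. With $z_1=(|s_1|-1)/\varepsilon$, it follows that, for $k\ge1$ and $l\ge0$,
$$E\big[|\varepsilon\psi_0(s_1)|^k(1+|z_1|)^l\big]=O(\varepsilon),\qquad E\psi(s_1)^2=O(1/\varepsilon).\tag{B.2}$$
The event $|s_1|>2$ has probability $O(\varepsilon^k)$ for all $k$. Put
$$q_v(z)=\Phi\Big(\frac{-z}{\sqrt{v+\rho^2}}\Big),\qquad J(v)=\beta\int\frac{(q_v')^2}{q_v}=\frac{\beta\kappa}{\sqrt{v+\rho^2}}.$$
For a standard normal $\zeta$, we have $q_v(z)=Eq_0(z+\sqrt v\zeta)$. Boundedly and locally uniformly in $z$,
$$p(1+\varepsilon z)\to\tfrac\beta2q_0(z),\qquad \varepsilon\,(\psi_0p)(1+\varepsilon z)\to\tfrac\beta2q_0'(z).\tag{B.3}$$

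The joint law of all variables is invariant under relabeling the sources. We use this symmetry without further comment.

### B.2 Choice of Sample Size and Precision

Choose integers $Q\to\infty$ so slowly that $Q^4/n\to0$ and $Q\varepsilon\log(1/\varepsilon)\to0$. Let $\gamma_j=\gamma(1+j/Q^2)$. Realize the passage from $\gamma_j$ to $\gamma_{j+1}$ by a fresh observation of $W$ in Gaussian noise of variance $\tau=Q^2/\gamma$. The posterior depends on the observations up to level $j$ only through their weighted mean $Y$, which has precision $\gamma_j$.

Fix a sign and consider the pairs $(t,j)$ with $1\le\pm j\le Q$ and $1\le\pm(t-T)\le T/Q$. Let $\mathcal D$ consist of $x(1),\dots,x(t-1)$ and the aid up to level $j$. Let $\mathcal F=(\mathcal D,x(t))$, and define
$$N=E[W\mid\mathcal F]\,W^\top-I,\qquad v_i=\sigma^2\varepsilon^{-2}E\big[\|w_i-E[w_i\mid\mathcal D]\|^2\mid\mathcal D\big].$$
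Define $v_i^+$ like $v_i$, with $\mathcal F$ in place of $\mathcal D$.

We claim that for either sign there is a pair satisfying
$$M_\lambda(t-1,\gamma_{j-1})-M_\lambda(t-1,\gamma_{j+1})=o(n\varepsilon^2),\tag{B.4}$$
$$I(w_1;x(t)\mid\mathcal D)=o(1),\tag{B.5}$$
$$E\big[(1+\|N\|^2/\varepsilon^2)(v_1^+-v_1)^2\big]=o(\varepsilon).\tag{B.6}$$
The left sides are nonnegative, so it suffices to bound their averages over the pairs.

For (B.4), the sum over $j$ telescopes to $O(n^2/\gamma)=O(n\varepsilon^2)$.

For (B.5), the sum over $t$ is at most $I(w_1;x(1),\dots,x(2T),Y)$. We use the covering bound of Yang and Barron (1999). For $O\in O(n)$, Taylor's formula, $\psi'\ge-\lambda^{-2}$, and $E\psi(s)s^\top=-I$ bound the Kullback–Leibler divergence of one example between $W$ and $WO$ by
$$\operatorname{tr}(O-I)+C\lambda^{-2}\|O-I\|_F^2\le C\lambda^{-2}\|O-I\|_F^2 .$$
Two values of $w_1$ within distance $\varepsilon^2$ are related by a plane rotation $O$ with $\|O-I\|_F^2\le2\varepsilon^4$. This rotation also couples the two conditional Haar laws. By convexity, the two laws of the data have divergence at most $C(T\lambda^{-2}+\gamma)\varepsilon^4=O(n)$. Comparison with the uniform mixture over an $\varepsilon^2$-net bounds the information by $n\log(3/\varepsilon^2)+O(n)$. The average over $t$ is therefore $O(Q\varepsilon\log(1/\varepsilon))$.

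For (B.6), put $\xi=(w_1-Y_1)/\varepsilon=O_*(1)$. Then
$$v_1=\sigma^2\big(E[\|\xi\|^2\mid\mathcal D]-\|E[\xi\mid\mathcal D]\|^2\big),$$
and both conditional expectations are martingales in $t$. The inequalities of Burkholder and Doob, whose constants in Hilbert space are dimension free, give $\sum_t(v_1^+-v_1)^2=O_*(1)$ and $\max_t\|N\|=O_*(\varepsilon)$. The average over $t$ is $O(Q/T)=o(\varepsilon)$. This proves the claim.

Since $M_\lambda$ is nonincreasing in both arguments, it suffices to prove Lemma 3 at these pairs. We rename $(t,\gamma_j)$ as $(T,\gamma)$, so that $T\varepsilon\sim n$ and $\gamma\varepsilon^2\sim\eta n$. Write $x=x(T)$, $s=s(T)$, and
$$U=E[W\mid\mathcal D],\quad \delta=\frac{w_1-u_1}\varepsilon,\quad \Sigma=E[\delta\delta^\top\mid\mathcal D],\quad D=\frac{(W-U)U^\top}\varepsilon .$$
The first row of $D$ is $d=U\delta$. Expanding $WW^\top=I$ and using (B.1), we get
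$$D=O_*(1),\qquad D+D^\top=O_*(\varepsilon),\qquad \|d\|^2=\|\delta\|^2+O_*(\varepsilon^2).\tag{B.7}$$
In particular, $d_1=O_*(\varepsilon)$. We also have
$$E\|\Sigma\|\to0,\qquad E\big|\sigma^2\|d\|^2-v_1\big|\to0,\qquad E\|d\|_\infty\to0.\tag{B.8}$$

To prove (B.8), let $u_1^\pm$ be the posterior means at levels $j\pm1$. By (B.4), $E\|u_1^\pm-u_1\|^2=o(\varepsilon^2)$. The next observation estimates the component of $w_1$ along the top eigenvector of $\Sigma$ with variance $\tau$. Hence
$$\varepsilon^2E\|\Sigma\|\le E\|u_1^+-u_1\|^2+\tau=o(\varepsilon^2).$$
If $Y'$ is the observation leading from level $j-1$ to level $j$, then
$$\|Y_1'-u_1^-\|^2-n\tau=\|w_1-u_1^-\|^2+O_*(\sqrt n\,\tau+\varepsilon\sqrt\tau),$$
and the remainder is $o(\varepsilon^2)$. So $\|\delta\|^2$ is within $o(1)$ in $L^1$ of a $\mathcal D$-measurable variable, and hence of its own conditional mean.

Finally, $d=U\xi-E[U\xi\mid\mathcal D]$ and $U\xi=W\xi+O_*(\varepsilon)$. The entries of $W\xi$ are Gaussian with variance $O(1/n)$, which gives the last part of (B.8).

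### B.3 Effect of One Example

**Lemma 5.** *Let $B$ be a $\mathcal D$-measurable diagonal matrix with $\|B\|\le2$. Put*
$$g=\langle Bd,Ux\rangle,\qquad \bar g=E[g\mid\mathcal F],\qquad m=\sigma^2E[\langle Bd,d\rangle\mid\mathcal D].$$
*Then*
$$E[\psi(s_1)^2(\bar g-g)^2]=O(1/\varepsilon),\qquad E[\psi(s_1)(\bar g-g)]=E[mJ(v_1)]+o(1).$$

**Proof.** Let $\hat u=u_1/\|u_1\|$, or any unit vector if $u_1=0$. Set
$$\Pi=I-\hat u\hat u^\top,\qquad y=\langle\hat u,x\rangle,\qquad b=\langle\hat u,w_1\rangle,\qquad \omega=(|y|-1)/\varepsilon .$$
Then $\hat u-w_1=O_*(\varepsilon)$, $1-b=O_*(\varepsilon^2)$, and $b\neq0$ almost surely.

*Step 1: Only outputs near a face matter.* Both $g$ and $(y-s_1)/\varepsilon$ are linear forms in $s$ with $O_*(1)$ coefficients independent of $s$. Given $s_1=u$, their $k$th moments are at most $C_k(1+|u|)^k$. We also have
$$|\omega-z_1|\le\frac{|y-s_1|}{\varepsilon},\qquad \frac1{1+\omega^2}\le\frac{2(1+(\omega-z_1)^2)}{1+z_1^2}.$$
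With (B.2), these give
$$E\big[|\varepsilon\psi_0(s_1)|^k(1+\omega^2)^l\big]=O(\varepsilon),\qquad E\frac{|g|^k}{1+\omega^2}=O(\varepsilon).\tag{B.9}$$
The second bound holds for $\bar g$ by Jensen's inequality, since $\omega$ is $\mathcal F$-measurable. It also holds for any $O_*(1)$ variable independent of $s$.

The first assertion now follows from Cauchy–Schwarz with the weight $1+\omega^2$. In the same way,
$$E\big[|\psi_0(s_1)\bar g|\,1\{|\omega|>K\}\big]\le C/K.\tag{B.10}$$
Moreover, $E[\psi(s_1)g]=-E(WU^\top Bd)_1=O(\varepsilon)$. It remains to evaluate $E[\psi(s_1)\bar g]$.

*Step 2: Decoupling.* Let $W^*$ be a conditionally independent copy of $W$ given $\mathcal D$. Let $s^*$ be a fresh source vector and $x^*=W^{*\top}s^*$. By (B.5) and Pinsker's inequality, the laws of $(\mathcal D,w_1,x)$ and $(\mathcal D,w_1,x^*)$ differ by $o(1)$ in total variation. The expectation of a function with bounded second moments under both laws therefore changes by $o(1)$.

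Since $E[d\mid\mathcal D,x^*]=0$, applying this to $g\operatorname{sgn}\bar g$ gives $E|\bar g|\to0$. So we may replace $\psi$ by $\psi_0$.

We need decoupling also when $s_1$ is prescribed. Because $\Pi\hat u=0$,
$$\Pi x=\sum_{j\ge2}\big(s_j-s_1\langle\hat u,w_j\rangle/b\big)\Pi w_j .$$
Shifting $(s_j)_{j\ge2}$ by a vector $a$ changes its law by at most $\|a\|(E\psi(s_1)^2)^{1/2}$ in total variation. On the event $b\ge1/2$, the shift per unit change in $s_1$ is $O_*(\varepsilon)$. Conditioning on $s_1=u$, with $|u|\le2$, thus changes the law of $(\mathcal D,w_1,\Pi x)$ by $O(\sqrt\varepsilon)$. Consequently,
$$\sup_{|u|\le2}d_{TV}\big(\operatorname{Law}(\mathcal D,w_1,\Pi x\mid s_1=u),\ \operatorname{Law}(\mathcal D,w_1,\Pi x^*)\big)\to0.\tag{B.11}$$

Put $h=\langle\delta,\Pi x\rangle$ and $g'=\langle Bd,U\Pi x\rangle$. Then, exactly,
$$s_1=by+\varepsilon h,\qquad g=g'+y\langle Bd,U\hat u\rangle.\tag{B.12}$$
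Since $d_1=O_*(\varepsilon)$, both $\langle\delta,\hat u\rangle$ and $\langle Bd,U\hat u\rangle$ are $O_*(\varepsilon)$. Also $W^*-U=O_*(\varepsilon)$. When $x$ is replaced by $x^*$, the variables $h$ and $g'$ therefore become
$$h^*=\langle d,s^*\rangle+O_*(\varepsilon),\qquad g^*=\langle Bd,s^*\rangle+O_*(\varepsilon).\tag{B.13}$$

*Step 3: Gaussian averaging.* Let $f$ be a fixed smooth function, bounded along with its derivatives. We claim that, up to errors tending to zero in $L^1$,
$$\begin{aligned}E[f(\langle d,s^*\rangle)\mid\mathcal D,s^*]&=E_\zeta f(\sqrt{v_1}\zeta),\\ E[\langle Bd,s^*\rangle f(\langle d,s^*\rangle)\mid\mathcal D,s^*]&=m\,E_\zeta f'(\sqrt{v_1}\zeta).\end{aligned}\tag{B.14}$$

For any scalar $Z$, we have $\|E[dZ\mid\mathcal D,s^*]\|^2\le\|\Sigma\|\,E[Z^2\mid\mathcal D,s^*]$. So the gradients of the left sides with respect to $s^*$ have mean square at most $CE[\|\Sigma\|(1+\operatorname{tr}\Sigma)]$, which tends to zero by (B.8).

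The law of $s^*$ satisfies a Poincaré inequality with a constant independent of $n$. Indeed, $p_0$ is comparable to the uniform density, convolution adds at most $\lambda^2$ to the constant, and the inequality tensorizes. We may therefore average the left sides over $s^*$.

Take this average with $d$ fixed. Since $\|d\|_\infty\to0$, the bivariate Lindeberg theorem lets us replace $s^*$ by an $N(0,\sigma^2I)$ vector. The bounded moments supply uniform integrability. Gaussian integration by parts then gives the values
$$E_\zeta f(\sigma\|d\|\zeta)\quad\text{and}\quad\sigma^2\langle Bd,d\rangle\,E_\zeta f'(\sigma\|d\|\zeta).$$
By (B.8) we may replace $\sigma^2\|d\|^2$ by $v_1$. Averaging over $d$ proves (B.14). The errors are $O_*(1)$, so they also tend to zero in $L^2$.

*Step 4: The layer near a face.* Fix $K$, and let
$$\mathcal E=\{|y-1|\le K\varepsilon\},\qquad \hat g=m\,q_{v_1}'(\omega)/q_{v_1}(\omega).$$
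On $\mathcal E$ we have $|\hat g|\le C_K|m|$. For any $\theta=\theta(\mathcal D,\Pi x,y)$ with $|\theta|\le1$,
$$\varepsilon^{-1}E[\theta1_{\mathcal E}(g'-\hat g)]=\int p(1+\varepsilon z)\,E[\theta1_{\mathcal E}(g'-\hat g)\mid s_1=1+\varepsilon z]\,dz.\tag{B.15}$$
By (B.12), the variable inside the expectation is a function of $(\mathcal D,w_1,\Pi x,s_1)$. The part with $|s_1|>2$ is negligible.

On $\mathcal E$ we have $|z|\le K+|h|+2(1-b)/\varepsilon$. For $|s_1|\le2$, the conditional expectation is thus $O((1+z^2)^{-1})$, whether we use $\Pi x$ or $\Pi x^*$. By (B.11) and dominated convergence, we may replace $\Pi x$ by $\Pi x^*$ at a cost $o(1)$, uniformly in $\theta$.

After this replacement, $s_1$ is independent of the other variables. Substitute $s_1=b(1+\varepsilon\omega)+\varepsilon h^*$ and use (B.3) and (B.13). Then (B.15) becomes
$$\frac\beta2\int_{-K}^KE\Big[\theta\,\big(\langle Bd,s^*\rangle-\hat g\big)\,q_0(\omega+\langle d,s^*\rangle)\Big]d\omega+o(1).$$
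For fixed $\omega$, the factor $\theta$ depends only on $(\mathcal D,W^*,s^*)$. Given $\mathcal D$, the vector $d$ is independent of $(W^*,s^*)$. By (B.14), averaging over $d$ gives $mq_{v_1}'-\hat gq_{v_1}=0$, up to a vanishing error. Hence (B.15) is $o(1)$.

By (B.9) and (B.12), $E[1_{\mathcal E}|g-g'|]=O(\varepsilon^2)$. Taking $\theta=\operatorname{sgn}(\bar g-\hat g)$, we obtain $E[1_{\mathcal E}|\bar g-\hat g|]=o(\varepsilon)$. The corresponding third moment is $O(\varepsilon)$ by (B.9), so the second moment is $o(\varepsilon)$. By Cauchy–Schwarz,
$$E[\psi_0(s_1)1_{\mathcal E}\bar g]=E[\psi_0(s_1)1_{\mathcal E}\hat g]+o(1).$$
Evaluate the right side as we evaluated (B.15), with $\varepsilon\psi_0p$ in place of $p$. By (B.3) and the first line of (B.14), it equals
$$\frac\beta2\,E\Big[m\int_{-K}^K\frac{(q_{v_1}')^2}{q_{v_1}}\Big]+o(1).$$
The symmetry $x\mapsto-x$ shows that the layer at $y=-1$ contributes the same amount. Finally, $\int_{|\omega|>K}(q_v')^2/q_v\le C/K$ uniformly in $v$. Use (B.10) and let $K\to\infty$. ∎

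### B.4 The Equation for the Error

Let $v^*=v(\rho,\eta)$, and let $\alpha(v)$ be $v-v^*$ clipped to $[-1,1]$. Put
$$a_i=\alpha(v_i),\quad a_i^+=\alpha(v_i^+),\quad H=\operatorname{diag}(a_i),\quad H^+=\operatorname{diag}(a_i^+).$$
These weights will show that all rows have asymptotically the same posterior variance.

For $i\ne j$, rotate $W$ from the left with generator $e_ie_j^\top-e_je_i^\top$. The derivative of the log posterior density given $\mathcal F$ is $\Gamma_{ij}-\Gamma_{ji}$, where
$$\Gamma=\sum_t\psi(s(t))s(t)^\top+\gamma(Y-W)W^\top .$$
The derivative of $N_{ij}$ is $-(1+N_{ii})$. Invariance of Haar measure gives
$$E[N_{ij}(\Gamma_{ij}-\Gamma_{ji})\mid\mathcal F]=1+E[N_{ii}\mid\mathcal F].$$
Multiplying by $a_i^+$, summing over $i\neq j$, and using (B.6), we get
$$E\langle H^+N-N^\top H^+,\Gamma\rangle=n^2(Ea_1+o(1)).\tag{B.16}$$
We evaluate the two parts of $\Gamma$ using
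$$N=\varepsilon(E[D\mid\mathcal F]-D)+O_*(\varepsilon^2),\qquad N^\top=-N+O_*(\varepsilon^2).\tag{B.17}$$

*The aid.* With $\bar W=E[W\mid\mathcal F]$, we have $(Y-W)W^\top=N+(Y-\bar W)\bar W^\top+O_*(\varepsilon^2)$. The middle term is $\mathcal F$-measurable and $O_*(\varepsilon)$, while $E[N\mid\mathcal F]=O_*(\varepsilon^2)$. The contribution to (B.16) is therefore
$$2\gamma E\sum_{i,j}a_i^+N_{ij}^2+O(\gamma n\varepsilon^3)=n^2\big(2\eta\sigma^{-2}E[a_1v_1]+o(1)\big).$$

*The examples.* By exchangeability, their contribution is $T\,E[\psi(s)^\top(H^+N-N^\top H^+)s]$. Since $E\|\psi(s)\|^2=O(n/\varepsilon)$, changing the vector $(H^+N-N^\top H^+)s$ by a term of mean square $o(n\varepsilon^3)$ costs $o(n^2)$.

This allows the substitutions (B.17) and the replacement of $s$ by $Ux$ in that vector. It also allows the replacement of $NH^+s$ by $NHs$, because (B.6) gives
$$E\|N(H^+-H)s\|^2\le nE[\|N\|^2(a_1^+-a_1)^2s_1^2]=o(n\varepsilon^3).$$
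Writing $g_B$ for the variable in Lemma 5, we find that the contribution is
$$n^2E\big[\psi(s_1)\{a_1^+(\bar g_I-g_I)+(\bar g_H-g_H)\}\big]+o(n^2).$$
By the first assertion of Lemma 5 and (B.6), we may replace $a_1^+$ by $a_1$. Now apply the second assertion with $B=a_1I+H$. With $v_{ij}=\sigma^2E[D_{ij}^2\mid\mathcal D]$, equation (B.16) becomes
$$Ea_1=E\Big[J(v_1)\sum_j(a_1+a_j)v_{1j}\Big]+\frac{2\eta}{\sigma^2}E[a_1v_1]+o(1).\tag{B.18}$$

By (B.7), $\sum_jv_{1j}=v_1+O_*(\varepsilon^2)$ and $E\sum_{i,j}|v_{ij}-v_{ji}|=O(n\varepsilon)$. Since $J$ is decreasing and $\alpha$ is nondecreasing,
$$E\Big[J(v_1)\sum_j(a_j-a_1)v_{1j}\Big]=\frac1{2n}E\sum_{i,j}(J(v_i)-J(v_j))(a_j-a_i)v_{ij}+O(\varepsilon)\ge-o(1).$$
Thus (B.18) yields
$$E[\alpha(v_1)(\Lambda(v_1)-1)]\le o(1).$$
The integrand is nonnegative, and it is bounded away from zero outside every neighborhood of $v^*$. Hence $v_1\to v^*$ in probability, and in mean because $v_1=O_*(1)$. By (B.6), $M_\lambda(T,\gamma)/(n\varepsilon^2)=Ev_1^+/\sigma^2\to v^*/\sigma^2$. This proves Lemma 3. ∎

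## Appendix C: Removal of the Aid

Fix a smooth even function $\chi$, supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. For $\ell>0$, put
$$f(u)=\chi\Big(\frac{u-1}\ell\Big)-\chi\Big(\frac{u+1}\ell\Big),\qquad \mu=Es_1^2\cdot Ef'(s_1).$$
Integration by parts gives $Ef'(s_1)=\beta Ef(1+\lambda\zeta)+O(\ell)$. We assume that $\ell$ and $\lambda/\ell$ are small, so that $c\le\mu\le C$. Given a unit vector $\tilde w$ and $T'$ fresh examples, define the correction
$$\check w=\tilde w-\frac1{\mu T'}\sum_tf(\langle\tilde w,x(t)\rangle)(I-\tilde w\tilde w^\top)x(t).\tag{C.1}$$

**Lemma 6.** *If $r=\|\tilde w-w_1\|\le1/2$, then*
$$W(\check w-w_1)=-\frac1{\mu T'}\sum_tf(s_1(t))(I-e_1e_1^\top)s(t)+\mathcal R .$$
*The first term has mean square at most $Cn\ell/T'$, and*
$$E\|\mathcal R\|^2\le C\Big(\frac{r^4}{\ell^2}+\ell^2r^2+\frac{nr^2}{\ell T'}\Big).$$

**Proof.** Write $a=W\tilde w=a_1e_1+a'$, with $a'\perp e_1$ and $1-a_1=r^2/2$. Let $\Psi(a)=f(\langle a,s\rangle)(I-aa^\top)s$. Then $\Psi(e_1)$ has mean zero and mean square $O(n\ell)$.

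The function $\bar f(h)=Ef(a_1s_1+h)$ satisfies $|\bar f''|\le C/\ell$ and $\bar f'(0)=Ef'(s_1)+O(r^2/\ell)$. So for a unit vector $\theta\perp e_1$,
$$E[f(\langle a,s\rangle)\langle\theta,s\rangle]=\mu\langle a',\theta\rangle+O(r^2/\ell).$$
Also $E[f(\langle a,s\rangle)s_1]=O(\ell)$. Hence $E\Psi(a)=\mu(a-e_1)+O(r^2/\ell+\ell r)$, which bounds the mean of $\mathcal R$.

For the variance, write $f(\langle a,s\rangle)-f(s_1)$ as an integral along the segment from $e_1$ to $a$. Integrate first over $s_1$, using $\int(f')^2\le C/\ell$ and the boundedness of $(1+u^4)p(u)$. This gives
$$E[(f(\langle a,s\rangle)-f(s_1))^2\|s\|^2]\le Cnr^2/\ell .$$
The change of projection adds $O(r^2)$. Thus $E\|\Psi(a)-\Psi(e_1)\|^2\le Cnr^2/\ell$. ∎

**Proof of Lemma 4.** We allow an extra sample $X'$ of size $T'=\lceil\nu T\rceil$, where $\nu\in(0,1)$ is fixed. This suffices, since we can split the data and then let $\nu\downarrow0$, using the continuity of $v$.

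*Construction.* Form $\tilde W$ and $W^\sharp$ using $X$. Let $\bar W(X,Y)$ denote the aided posterior mean, which satisfies $\bar W(X,PY)=P\bar W(X,Y)$. Let $Z$ be a nearest orthogonal matrix to $\bar W(X,W^\sharp+\gamma^{-1/2}G)$. By this equivariance, (B.1), and Lemma 3,
$$E\|Z-W^\sharp\|_F^2\le(v(\rho,0)/\sigma^2+o(1))\,n\varepsilon^2.\tag{C.2}$$
Comparison with Gaussian noise centered at $\tilde W$ gives
$$I(Z;W\mid X)\le\frac\gamma2E\|W^\sharp-\tilde W\|_F^2\le C\eta n^2.\tag{C.3}$$

The matrix $Z$ is not observable. Our estimator $Z'$ is an independent draw from the conditional law of $Z$ given $(X,X')$. Since $Z'-\tilde W$ and $Z-\tilde W$ have the same law, the matrix $\Delta=(Z'-Z)W^{\sharp\top}$ eventually satisfies $E\|\Delta\|_F^2\le Cn\varepsilon^2$, with $C$ independent of $\eta$. For fixed $\eta$, also $\|\Delta\|_F=O_*(\sqrt n\,\varepsilon)$.

*Comparison of the risks.* Apply (C.1) to each row of $\tilde W$, using $X'$ and $\ell=K\varepsilon$ with $K$ large. Call the result $\check W$. It is a function of $(X,X')$, so $E\|Z'-\check W\|_F^2=E\|Z-\check W\|_F^2$. Expanding about $W^\sharp$ gives
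$$E\|Z'-W^\sharp\|_F^2-E\|Z-W^\sharp\|_F^2=2E\langle\Delta,(\check W-W^\sharp)W^{\sharp\top}\rangle.\tag{C.4}$$

Let $S$ be the $T'\times n$ matrix with rows $W^\sharp x'(t)$. Its entries are independent with density $p$, and it is independent of $(X,W,Z)$. Let $F=f(S)$ entrywise, and let $\Xi$ be the off-diagonal part of $-F^\top S/(\mu T')$. By Lemmas 1 and 6,
$$E\|(\check W-W^\sharp)W^{\sharp\top}-\Xi\|_F^2\le\Big(\frac C{\nu K}+o(1)\Big)n\varepsilon^2.\tag{C.5}$$
The event that some row of $\tilde W$ has error above $1/2$ contributes only $O(n^2e^{-cT})$ here.

It remains to bound $E\langle\Delta,\Xi\rangle$. By the construction of $Z'$ and (C.3),
$$I(\Delta;S)\le I(Z';S\mid X,W,Z)\le I(Z';X'\mid X)=I(Z;X'\mid X)\le C\eta n^2 .$$
For a uniformly random set $\mathcal J$ of columns,
$$\langle\Delta,\Xi\rangle=-\frac4{\mu T'}E_{\mathcal J}\langle F_{\mathcal J}\Delta_{\mathcal J,\mathcal J^c},S_{\mathcal J^c}\rangle .$$
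Fix $\mathcal J$, and let $\Theta$ be $F_{\mathcal J}\Delta_{\mathcal J,\mathcal J^c}$ scaled to unit Frobenius norm, or zero if it vanishes. For a deterministic matrix $\Theta_0$ of unit norm, $E\exp(c\langle\Theta_0,S_{\mathcal J^c}\rangle^2)\le2$. The entropy inequality, applied conditionally on $S_{\mathcal J}$, gives
$$c\,E\langle\Theta,S_{\mathcal J^c}\rangle^2\le\log2+I(\Delta;S_{\mathcal J^c}\mid S_{\mathcal J})\le\log2+C\eta n^2.$$

For a fixed unit vector $\theta$, we have $E\|F\theta\|^2\le CT'\ell\le CKn$. A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $u$ with probability at most $Ce^{-cu^2}$ (Talagrand, 1995). A union bound over a $1/2$-net gives $\|F\|\le C_K\sqrt n$ with probability tending to one.

The complementary event contributes $o(n\varepsilon^2)$ to $E|\langle\Delta,\Xi\rangle|$. This follows from Hölder's inequality, the fourth moment of $\|\Delta\|_F$, and $E\|\Xi\|_F^2\le C_{K,\nu}n\varepsilon^2$. On the main event we use Cauchy–Schwarz. Altogether,
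$$E|\langle\Delta,\Xi\rangle|\le\frac{C_K}{T'}\sqrt n\cdot\sqrt n\,\varepsilon\cdot\sqrt{1+\eta n^2}+o(n\varepsilon^2)\le(C_{K,\nu}\sqrt\eta+o(1))\,n\varepsilon^2 .$$
Combining this with (C.2), (C.4), and (C.5), we obtain
$$\limsup\frac{E\,L(Z',W)}{n\varepsilon^2}\le\frac{v(\rho,0)}{\sigma^2}+\frac C{\sqrt{\nu K}}+C_{K,\nu}\sqrt\eta .$$
Let $\eta\downarrow0$ and then $K\to\infty$. ∎
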